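# THE PRICE OF LEARNING UNDER THE MEAN-VARIANCE OF TOTAL REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider multi-armed bandits in which the player minimizes the mean-variance of the total reward, a model introduced by Vakili and Zhao. The optimal policy for known distributions improves on every single arm by an amount linear in the horizon $T$. We determine how well this policy can be learned. When $T$ is given, regret $O(\psi(T))$ is attainable on almost every instance if and only if $\sum_T\sqrt{(\log T)/T}\,/\psi(T)<\infty$. It is then attainable with a total reward of bounded variance. Exceptional instances are unavoidable, and we find their smallest possible Hausdorff dimension. When $T$ is not given, the optimal regret has order $T^{2/3}$. We find its leading constant and show that, on almost every instance, knowing the distributions does not improve it.

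***Index Terms*—** Multi-armed bandit, mean-variance, total reward, regret, integral test.

## 1. INTRODUCTION

### 1.1. MAB under the Mean-Variance of Total Reward

In a multi-armed bandit (MAB) problem, a player repeatedly chooses among $K$ arms with unknown reward distributions. Regret compares the player with one who knows the distributions. When the objective is the expected total reward, the informed player uses a single arm, and the optimal regret on a fixed instance is logarithmic in the horizon $T$ [1].

Vakili and Zhao [2] proposed to judge the total reward $S_T$ by Markowitz's criterion [3],
$$\xi(S_T)=\operatorname{Var}(S_T)-\rho\,\mathbb E S_T,\qquad \rho>0.$$
They pointed to a conflict between learning and risk aversion: a learner must react to random observations, and this adds uncertainty to the outcome. They took the informed player's value to be $T\xi_*$, where $\xi_*$ is the smallest mean-variance of an arm, and stated polylogarithmic regret bounds against it.

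Reacting to observations can also remove uncertainty. A player who is ahead of plan can use a weaker arm until the surplus is gone. We show that the informed player's value is in fact
$$-\rho\mu T+(1+o(1))\,\rho\sigma\sqrt{T\log T},$$
where $\mu$ is the largest mean and $\sigma^2$ is the variance of that arm. This is smaller than $T\xi_*$ by an amount linear in $T$, so a policy that only matches $T\xi_*$ has linear regret. (The decomposition in [2, Lemma 3] excludes this gain because it omits the covariance between the reward noise and the numbers of plays.)

### 1.2. Learning the Optimal Risk-Averse Policy

The informed player steers $S_T$ to a fixed target slightly below $\mu T$. A learner who estimates this target inherits a variance of order $T$ from the estimate. It is therefore unclear whether sublinear regret is possible at all. We settle the question in two settings.

In the first setting the horizon is known. A nondecreasing rate $\psi$ is attainable for Lebesgue-almost every value of $\mu$ exactly when
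$$\sum_{T\ge2}\frac{\sqrt{T\log T}}{T\,\psi(T)}<\infty. \tag{1}$$
Thus $\sqrt T(\log T)^{3/2}(\log\log T)^{p}$ is attainable for $p>1$ and not for $p\le1$. When (1) holds, our algorithm has classical expected regret at most $\psi(T)+O(1)$, and **the variance of its total reward stays bounded** as $T\to\infty$.

"Almost every" cannot be replaced by "every". No policy has sublinear regret on an interval of values of $\mu$. For regret $O(T^\alpha)$ with $1/2<\alpha<1$, the smallest possible Hausdorff dimension of the exceptional values is $2(1-\alpha)$. The exceptions can instead be moved from instances to horizons. Regret $r\rho\sigma\sqrt{T\log T}$ is attainable on every instance for a fraction $r/(r+2)$ of all horizons, and this fraction is optimal for Gaussian rewards.

In the second setting one policy must serve all horizons. The optimal regret is then $(\frac34+o(1))(3\rho\sigma^2T)^{2/3}$. The lower bound holds even when the distributions are known, and a learner attains it on almost every instance.

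The upper bounds hold for sub-Gaussian rewards of unknown form. The lower bounds need at most one unknown parameter.

### 1.3. Related Work

The closest work is [2] and its sequel [4], which introduced the problem. We know of no earlier regret bound against its optimal policy. The mean-variance of the observations is a different criterion, studied in [5–7]. There the best single arm is within $O(\log T)$ of optimal [6]. The sum of per-round mean-variances is studied in [8].

For known models, Mannor and Tsitsiklis [9] showed that policies depending on the accumulated reward can improve the mean-variance. They noted that such policies may deliberately give up reward, as ours do. They and Xia and Yu [10] study computation at a fixed horizon. Chen, Epstein and Zhang [11] treat long horizons with known arms. Their variance penalty covers only the reward noise, and under it a single arm is optimal.

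Chen and Lu [12] and Wang, Ye and Zhong [13] give worst-case trade-offs between expected regret and the variability of the numbers of plays. Like [12], we bound variability through the sensitivity of an expectation to the model. Inequalities of this kind are developed in [14].

Several other ingredients have precedents. Steering by the sign of a predicted miss is classical in stochastic control [15]. Rounding to stabilize an output is standard in replicable learning [16, 17], where the random seed is held fixed. Here all randomness counts toward the variance. Cover [18] gave a sequential test that succeeds outside a null set of means. Section 4.2 uses Kingman's heavy-traffic argument [19]. The integral test and the dimension formula resemble the theorems of Khinchin and Jarník in Diophantine approximation, and one proof uses the mass transference principle [20].

## 2. PRELIMINARIES

There are $K\ge2$ arms. The variables $X_i(t)$ are independent, and $X_i(t)$ has distribution $f_i$ with mean $\mu_i$. At time $t$ a policy selects an arm $\pi(t)$, using past observations and possibly independent randomization, and receives $X_{\pi(t)}(t)$. Let $S_t$ be the sum of the first $t$ rewards.

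### 2.1. Notations and Assumptions

A *model* is a tuple $(f_1,\dots,f_K)$ with two properties. First, for some $\zeta>0$,
$$\mathbb E e^{\lambda(X_i(t)-\mu_i)}\le e^{\zeta\lambda^2/2}\quad\text{for all } i \text{ and all real }\lambda.$$
Second, one arm has strictly the largest mean $\mu$, and its variance $\sigma^2$ is positive. The analysis calls it arm 1. The learning algorithms know none of these quantities.

Define
$$B(T)=T\mu-\mathbb ES_T,\qquad V(T)=\operatorname{Var}(S_T),\qquad J(T)=V(T)+\rho B(T).$$
Here $B(T)\ge0$ is the classical regret, and $J(T)=\xi(S_T)+\rho\mu T$. Let $J^*(T)$ be the infimum of $J(T)$ over all policies, for the given model. The *regret* is
$$R(T)=J(T)-J^*(T).$$

We write $\ell_T=\sqrt{T\log T}$ and $x^-=\max\{-x,0\}$. For a grid $\Lambda=u+w\mathbb Z$, $\lfloor x\rfloor_\Lambda$ is the largest grid point not exceeding $x$. Lebesgue measure is denoted by $|\cdot|$. Positive constants $c,C$ and asymptotic notation may depend on the model and on $\rho$.

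### 2.2. Concentration of the Steered Total Reward

We use two standard facts. If the $\eta_k$ are i.i.d., sub-Gaussian with constant $\zeta$, and have mean at most $-\gamma<0$, the exponential maximal inequality gives
$$\mathbb P\Big[\sup_n\sum_{k\le n}\eta_k\ge x\Big]\le e^{-2\gamma x/\zeta}. \tag{2}$$
Next, let $Y$ be a sum of $(1+o(1))T$ independent copies of $X_1(t)-\mu$, and let $x_T\to x>0$. Then
$$\mathbb P[\pm Y\ge x_T\sigma\ell_T]=T^{-x^2/2+o(1)},\qquad \mathbb E\big[Y^2;|Y|\ge x_T\sigma\ell_T\big]\le T^{1-x^2/2+o(1)}. \tag{3}$$
The first statement is the moderate deviation principle [21, Theorem 3.7.1]. The second follows by Hölder's inequality, since $\|Y\|_p=O(\sqrt T)$ for every fixed $p$.

The next lemma shows that two arms suffice to hit a target with bounded error, provided the better arm alone would reach it.

**Lemma 1** *Let arms $a,b$ and numbers $\nu$ and $\gamma>0$ satisfy $\mu_b+\gamma\le\nu\le\mu_a-\gamma$. Let $D_0<0$. Put $D_k=D_{k-1}+X_a(k)-\nu$ if $D_{k-1}<0$, and $D_k=D_{k-1}+X_b(k)-\nu$ otherwise. Let $\tilde D_n=D_0+\sum_{k\le n}(X_a(k)-\nu)$. Then*
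$$|D_n|\le M+\tilde D_n^-,$$
*where $\mathbb EM^2$ is bounded by a constant depending only on the model and $\gamma$.*

*Proof.* For $0\le s<n$ put
$$A_s=X_a(s+1)-\nu+\sum_{k=s+2}^n(X_b(k)-\nu),\qquad A_s'=\nu-X_b(s+1)+\sum_{k=s+2}^n(\nu-X_a(k)).$$
Let $M$ be the maximum of zero and all these variables. If $s$ is the last index below $n$ with $D_s<0$, then $D_n\le A_s$. If $s$ is the last index below $n$ with $D_s\ge0$, then $-D_n\le A_s'$. If there is no index of the second kind, then $D_n=\tilde D_n$. This proves the inequality.

For $\lambda=\gamma/\zeta$, both $\mathbb Ee^{\lambda A_s}$ and $\mathbb Ee^{\lambda A_s'}$ are at most $Ce^{-(n-s-1)\gamma^2/(2\zeta)}$. Summing over $s$ bounds $\mathbb Ee^{\lambda M}$. ∎

## 3. MEAN-VARIANCE WITH A KNOWN HORIZON

In this section a policy may use a different rule for each horizon $T$. Lemma 2 identifies the benchmark.

**Lemma 2** *For every model, $J^*(T)=(1+o(1))\rho\sigma\ell_T$. Moreover, for all $A,\epsilon>0$ and all large $T$, every policy with $V(T)\le A\ell_T$ has $B(T)\ge(1-\epsilon)\sigma\ell_T$.*

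*Proof.* For the upper bound, fix $x>1$, and put $y=T\mu-x\sigma\ell_T$ and $\nu=(\mu+\mu_2)/2$. Use the rule of Lemma 1 with $a=1$, $b=2$ and $D_t=S_t+(T-t)\nu-y$. For large $T$ we have $D_0<0$. By (3),
$$\mathbb E(S_T-y)^2\le C+T^{1-x^2/2+o(1)}=o(\ell_T).$$
Hence $J^*(T)\le(x+o(1))\rho\sigma\ell_T$, and we let $x\downarrow1$.

For the lower bound, note that the law of $S_T$ is unchanged if the $k$th play of arm $i$ returns $X_i(k)$. Let $\tau_i$ be the number of plays of arm $i$, and fix $\nu$ strictly between $\max_{i\ne1}\mu_i$ and $\mu$. Then
$$S_T=\sum_{k=1}^TX_1(k)+\sum_{i\ne1}\sum_{k=1}^{\tau_i}(X_i(k)-\nu)+\sum_{k=\tau_1+1}^T(\nu-X_1(k)).$$
Each of the last $K$ sums is at most the maximum of a random walk with negative drift, the final one being read backwards from $T$. By (2), their total is at most $C\log T$ with probability $1-O(1/T)$.

Take $\epsilon<1$ and $1-\epsilon<x<1$. By (3), uniformly over policies,
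$$\mathbb P[S_T\le T\mu-x\sigma\ell_T+C\log T]\ge T^{-x^2/2+o(1)}.$$
If $B(T)<(1-\epsilon)\sigma\ell_T$, this event puts $S_T$ at least $c\ell_T$ below its mean. Then $V(T)\ge T^{1-x^2/2+o(1)}$, which eventually exceeds $A\ell_T$. This proves the second claim. Taking $A=\rho\sigma$ gives the lower bound on $J^*(T)$. ∎

### 3.1. Lower Bounds on Regret

A *test family* is a set of models indexed by $\theta$ in a compact interval $\Theta$ of positive length. Arms $2,\dots,K$ are fixed and have means below $\min\Theta$. Arm 1 has a distribution $f_\theta$ with mean $\theta$. The constant $\zeta$ is common to the family, and
$$\mathrm{KL}(f_\theta\|f_{\theta'})\le\kappa(\theta-\theta')^2$$
for some $\kappa>0$. Examples are Bernoulli arms with $\Theta\subset(0,1)$, and the *Gaussian family* $f_\theta=N(\theta,\sigma^2)$. The policy may know everything except $\theta$.

**Theorem 1** *The following hold for every test family and every policy.*

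*(a) If $\psi$ is positive and nondecreasing and the series (1) diverges, then $\limsup_TR(T)/\psi(T)=\infty$ for almost every $\theta$.*

*(b) For $1/2<\alpha<1$, the set of $\theta$ with $\limsup_TR(T)/T^\alpha=\infty$ has Hausdorff dimension at least $2(1-\alpha)$.*

*(c) The set of $\theta$ with $R(T)=o(T)$ is meagre. In particular, it contains no interval.*

*(d) In the Gaussian family, for every $r>0$ and almost every $\theta$, the set $\{T:R(T)\le r\rho\sigma\ell_T\}$ has lower density at most $r/(r+2)$.*

Small variance forces $\mathbb ES_T$ to be nearly constant over nearby values of $\theta$. Small $B(T)$ forces it to follow $T\theta$. The good values of $\theta$ must therefore form short pieces separated by gaps. Lemma 3 makes this precise.

Put $\omega(g)=\frac12e^{-\kappa Tg^2}$. In the Gaussian family we may instead put $\omega(g)=2\Phi(-g\sqrt T/(2\sigma))$, where $\Phi$ is the standard normal distribution function. A *gap* of a compact set is a bounded component of its complement in $\mathbb R$.

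**Lemma 3** *Fix $T$ and $g>0$, and write $m(\theta)=\mathbb E_\theta S_T$. Suppose that $V(T)\le v$ on a compact set $G\subset\Theta$. Then*
$$|m(\theta)-m(\theta')|\le2\sqrt{v/\omega(g)}\qquad\text{for }\theta,\theta'\in G,\ |\theta-\theta'|\le g. \tag{4}$$
*Suppose also that the values of $B(T)$ on $G$ lie in an interval of length $\beta$, and that $\eta:=2\sqrt{v/\omega(g)}/(Tg)<1/2$. If $G$ is cut at every gap longer than $g$, each piece has diameter at most*
$$d_*=\frac{\beta/T+\eta g}{1-2\eta}. \tag{5}$$

*Proof.* Let $P,P'$ be the laws of $S_T$ under $\theta,\theta'$. The total reward is a function of $X_1(1),\dots,X_1(T)$ and of independent variables whose law does not depend on $\theta$. So the overlap $\int\min(dP,dP')$ is at least the overlap of $f_\theta^{\otimes T}$ and $f_{\theta'}^{\otimes T}$. The latter is at least $\omega(g)$. In general this is the inequality "overlap $\ge\frac12e^{-\mathrm{KL}}$" [22, Lemma 2.6], and in the Gaussian case it is a direct computation. Therefore
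$$2v\ge\int\big[(s-m(\theta))^2+(s-m(\theta'))^2\big]\min(dP,dP')\ge\tfrac12(m(\theta)-m(\theta'))^2\omega(g),$$
which is (4).

Consider a piece of diameter $d$. Start at its left end and repeatedly move to the largest point of $G$ within distance $g$. Any two consecutive moves advance by more than $g$, so the right end is reached in at most $2d/g+1$ moves. Since $m(\theta)=T\theta-B(T)$, (4) gives $Td-\beta\le\eta T(2d+g)$. This is (5). ∎

*Proof of Theorem 1.* For fixed $T$, the law of $S_T$ is continuous in $\theta$ in total variation and has bounded fourth moments. Hence $B(T)$ and $V(T)$ are continuous in $\theta$, and the sets to which we apply Lemma 3 are compact. The function $J^*(T)$ is an infimum of continuous functions and is therefore measurable.

(a) Put $\tilde\psi(T)=\psi(T)+\ell_T$. By monotonicity, divergence of (1) is equivalent to divergence of $\sum_j\ell_{2^j}/\psi(2^j)$, and hence of $\sum_j\ell_{2^j}/\tilde\psi(2^j)$. By Lemma 2, every $\theta$ with $R(T)=O(\psi(T))$ belongs, for some integer $A$, to
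$$G=\{\theta:J(T)\le A\tilde\psi(T)\text{ for all }T\ge2\}.$$
Suppose that $|G|>0$.

Let $I$ be the set of $j\ge2$ with $A\tilde\psi(2^j)\le2^{3j/4}$. The other indices contribute a finite amount to the last series, so it still diverges over $I$. For $T=2^j$ put $g_j=\ell_T/(T\sqrt{8\kappa})$, so that $\omega(g_j)=\frac12T^{-1/8}$. For $j\in I$, apply Lemma 3 with $v=T^{3/4}$ and $\beta=A\tilde\psi(T)/\rho$. Then $\eta\to0$, and $d_*\le C\tilde\psi(T)/T$ for large $j$.

Let $n_j$ be the number of gaps of $G$ longer than $g_j$. The $n_j+1$ pieces cover $G$, so for large $j\in I$,
$$n_j+1\ge\frac{|G|\,2^j}{C\tilde\psi(2^j)}.$$
As $\sum_jg_j<\infty$, it follows that $\sum_{j\ge2}g_jn_j=\infty$.

On the other hand, $g_{j+1}\le\sqrt{3/4}\,g_j$ for $j\ge2$. Hence
$$\sum_{j\ge2}g_jn_j=\sum_{\text{gaps }U}\ \sum_{j\ge2:\,g_j<|U|}g_j\le C\sum_{\text{gaps }U}|U|\le C|\Theta|.$$
This contradiction shows that $|G|=0$ for every $A$.

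(b) Fix $\alpha<\alpha'<1$. Apply Lemma 3 to $G_T=\{\theta:J(T)\le T^{\alpha'}\}$ with $g=T^{-1/2}$. Then $\eta\to0$ and $d_*=O(T^{\alpha'-1})$. Every subinterval of $\Theta$ of length $d_*+3g$ contains an open interval of length $g$ that misses $G_T$, since otherwise some piece would have diameter greater than $d_*$. So for each large $T$ there are finitely many balls of radius $g/4$ in $\Theta\setminus G_T$ whose centres are $O(T^{\alpha'-1})$-dense in $\Theta$.

We use the mass transference principle [20] in the following form. Let $0<s<1$ and let balls in $\Theta$ have radii $r_k\to0$. Suppose that almost every point of $\Theta$ lies in infinitely many of the concentric balls of radii $r_k^s$. Then the set of points in infinitely many of the original balls has Hausdorff dimension at least $s$.

For $0<s<2(1-\alpha')$, our enlarged balls cover $\Theta$ for every large $T$. Hence $J(T)>T^{\alpha'}$ infinitely often on a set of dimension at least $s$. By Lemma 2, $R(T)/T^\alpha$ is unbounded on that set. Let $s\uparrow2(1-\alpha')$ and $\alpha'\downarrow\alpha$.

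(c) Let $\mathcal Z$ be the set in question, and let $U$ be the interior of its closure. On $\mathcal Z$, both $B(T)$ and $V(T)$ are $o(T)$. Put $c_0=e^{-\kappa}/32$, and consider the open sets
$$O_n=\{\theta:V(T)>c_0T\text{ for some }T\ge n\}.$$
We claim that each $O_n$ is dense in $U$. Otherwise there are $\theta<\theta'$ in $\mathcal Z$ such that $V(T)\le c_0T$ on $[\theta,\theta']$ for all $T\ge n$. Applying (4) along steps of length at most $T^{-1/2}$ gives
$$m(\theta')-m(\theta)\le\tfrac12T(\theta'-\theta)+\tfrac12\sqrt T.$$
But the left side is $T(\theta'-\theta)+o(T)$, which proves the claim.

No point of $\mathcal Z$ lies in every $O_n$. Thus $\mathcal Z$ is covered by the nowhere dense sets $\overline{\mathcal Z}\setminus U$ and $U\setminus O_n$, $n\ge1$.

(d) Fix $0<\epsilon<1$. Let $A_T=\{\theta:R(T)\le r\rho\sigma\ell_T\}$ and
$$G_T=\big\{\theta:V(T)\le(r+2)\rho\sigma\ell_T,\ \ 1-\epsilon\le B(T)/(\sigma\ell_T)\le1+r+\epsilon\big\}.$$
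By Lemma 2, each $\theta$ lies in $A_T\setminus G_T$ for only finitely many $T$. Hence $|A_T\setminus G_T|\to0$.

Apply Lemma 3 to $G_T$ with $g=2(1-\epsilon)\sigma\ell_T/T$. Here $\omega(g)=T^{-(1-\epsilon)^2/2+o(1)}$, so $\eta\to0$ and $d_*=(r+2\epsilon+o(1))\sigma\ell_T/T$. Pieces of diameter at most $d_*$, separated by more than $g$, have total measure at most $(|\Theta|+g)d_*/(d_*+g)$. Letting $\epsilon\downarrow0$ gives
$$\limsup_T|A_T|\le\frac r{r+2}|\Theta|.$$
By Fatou's lemma, the lower density of $\{T:\theta\in A_T\}$ has average at most $r/(r+2)$ over $\Theta$. The same holds over every subinterval, so the bound holds almost everywhere. ∎

### 3.2. Risk-Averse Learning Algorithms

Our first algorithm, MV-RS (round and steer), rounds its estimate of $\mu$. Unless $\mu$ is close to a grid point, almost all runs then choose the same target. The algorithm is deterministic. Its only parameter is a grid $\Lambda$ of spacing $w\le1/\log^2T$.

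Put $n_1=\lceil\sqrt T\rceil$, $n_3=\lceil T/\log T\rceil$ and $n_2=T-Kn_1-n_3$. The finitely many horizons for which the description does not apply are handled arbitrarily.

1. Play each arm $n_1$ times. Let $a$ and $b$ be the arms with the largest and smallest sample means, and let $\nu$ be the average of these two sample means.
2. Play arm $a$ another $n_2$ times. Let $\hat\mu$ be the average of these rewards, and set $y=T\lfloor\hat\mu\rfloor_\Lambda$.
3. At each remaining time $t+1$, play $a$ if $S_t+(T-t)\nu<y$, and play $b$ otherwise.

**Lemma 4** *Fix a model and $x>0$, and let $y_0=T\lfloor\mu\rfloor_\Lambda$. Uniformly over such grids with $\operatorname{dist}(\mu,\Lambda)\ge x\sigma\ell_T/T$, MV-RS satisfies*
$$\mathbb E(S_T-y_0)^2\le C+(T^2w^2+T)\,T^{-x^2/2+o(1)}.$$

*Proof.* Let $\delta=\frac18\min_{i\ne1}(\mu-\mu_i)$. Let $Y$ and $Y'$ be the sums of $X_1(t)-\mu$ over the times of stage 2 and of stages 2–3, respectively. Let $E$ be the event that all sample means of stage 1 are within $\delta$ of the true means and $|Y|\le L\ell_T$. For a large constant $L$ we have $\mathbb P[E^c]=O(T^{-4})$. Since $\mathbb E(S_T-y_0)^4=O(T^4)$, the Cauchy–Schwarz inequality shows that $E^c$ contributes $O(1)$.

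On $E$ we have $a=1$, $b\ne1$ and $\mu_b+3\delta\le\nu\le\mu-3\delta$. Also, for large $T$,
$$D_0:=S_{T-n_3}+n_3\nu-y\le-3\delta n_3+O(\ell_T+Tw)<0.$$
Let $\tilde S$ be the total that would result from playing arm 1 throughout stage 3. On $E$ it equals $T\mu+Y'+O(\sqrt T)$. Apply Lemma 1 conditionally on the first two stages. It gives, on $E$,
$$|S_T-y_0|\le M+(\tilde S-y)^-+|y-y_0|\le M+(\tilde S-y_0)^-+2|y-y_0|.$$

The first term has bounded second moment. For the second term, $\tilde S-y_0\ge Y'+(x-o(1))\sigma\ell_T$, so its second moment on $E$ is at most $T^{1-x^2/2+o(1)}$ by (3). The third term is $O(Tw+\ell_T)$ on $E$. It vanishes unless $|Y|\ge n_2x\sigma\ell_T/T$, which has probability $T^{-x^2/2+o(1)}$. ∎

Suitable grids match parts (a), (b) and (d) of Theorem 1.

**Theorem 2** *(a) Let $\psi$ be positive and nondecreasing and satisfy (1). There are grids, depending only on $\psi$ and $T$, and a Lebesgue-null set $\mathcal N\subset\mathbb R$ with the following property. For every model with $\mu\notin\mathcal N$, MV-RS has*
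$$V(T)=O(1),\qquad B(T)\le\psi(T)+O(1),\qquad R(T)\le\rho\psi(T)+O(1).$$

*(b) For $\psi(T)=T^\alpha$ with $1/2<\alpha<1$, the set $\mathcal N$ has Hausdorff dimension at most $2(1-\alpha)$.*

*(c) For every $A>0$ there are grids, depending only on $A$ and $T$, with the following property. For every model with $r:=A/\sigma-2>0$, the set $\{T:R(T)\le r\rho\sigma\ell_T\}$ has lower density at least $r/(r+2)$.*

*Proof.* (a) Fix any offset $u$. For $2^j\le T<2^{j+1}$, use $\Lambda_j=u+w_j\mathbb Z$ with
$$w_j=\min\{2^{-j-1}\psi(2^j),\,(j+1)^{-2}\}.$$
Then $w_j\le1/\log^2T$ and $Tw_j\le\psi(T)$. Put $g_j=\ell_{2^j}/2^j$. Condition (1) gives $\sum_jg_j/w_j<\infty$. Define
$$\mathcal N=\bigcup_{L=1}^\infty\{z:\operatorname{dist}(z,\Lambda_j)\le Lg_j\text{ for infinitely many }j\}.$$
Within a unit interval, the $j$th condition defines a set of measure $O(Lg_j/w_j)$. So $\mathcal N$ is null by the Borel–Cantelli lemma.

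If $\mu\notin\mathcal N$, Lemma 4 applies with $x=3$ for all large $T$ and gives $\mathbb E(S_T-y_0)^2=O(1)$. The claims follow from $0\le T\mu-y_0\le\psi(T)$ and $R(T)\le J(T)$.

(b) For fixed $L$, the $j$th condition defines $O(2^{j(1-\alpha)})$ intervals per unit length, each of length $O(\sqrt j\,2^{-j/2})$. For $s>2(1-\alpha)$, the $s$th powers of these lengths have a finite sum over all $j$. Thus $\mathcal N$ has zero $s$-dimensional Hausdorff measure.

(c) For $k^2\le T<(k+1)^2$, use spacing $w=A\ell_{k^2}/k^2$ and offset $w(T-k^2)/(2k+1)$. Then $Tw=(A+o(1))\ell_T$. Over this block of horizons, the position of $\mu$ in its grid cell takes $2k+1$ equally spaced values.

Fix $1<x<A/(2\sigma)$. The fraction of the block with $\operatorname{dist}(\mu,\Lambda)\ge x\sigma\ell_T/T$ tends to $1-2x\sigma/A$. At these horizons Lemma 4 gives $\mathbb E(S_T-y_0)^2=o(\ell_T)$, and $T\mu-y_0\le Tw-x\sigma\ell_T$. By Lemma 2,
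$$R(T)\le\rho\big(A-x\sigma-\sigma+o(1)\big)\ell_T,$$
which is eventually below $r\rho\sigma\ell_T$. Let $x\downarrow1$, and note that $1-2\sigma/A=r/(r+2)$. ∎

Changing $u$ translates $\mathcal N$. Any prescribed countable collection of models is therefore covered by part (a) for almost every offset.

## 4. MEAN-VARIANCE WITH AN UNKNOWN HORIZON

A policy is *horizon-free* if it is a single rule, run indefinitely and evaluated at every $T$. Such a player cannot keep a surplus in reserve until the end. It must track a target curve at all times, and it can recover from deficits only if the slope of that curve is below $\mu$. This produces a different trade-off between $B(T)$ and $V(T)$.

### 4.1. Lower Bounds on Regret

**Theorem 3** *Fix a model and any horizon-free policy, which may depend on the model. If $V(T)\le vT^{2/3}$ for some $v>0$ and all large $T$, then*
$$\liminf_T\frac{B(T)}{T^{2/3}}\ge\frac{3\sigma^2}{4\sqrt v}. \tag{6}$$
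*Consequently every horizon-free policy satisfies*
$$\limsup_T\frac{R(T)}{T^{2/3}}\ge\frac34(3\rho\sigma^2)^{2/3}. \tag{7}$$

*Proof.* Fix integers $2\le i\le k$, and put $s=\lfloor(i-1)T/k\rfloor$, $s'=\lfloor iT/k\rfloor$ and $h=\sqrt v\,(s')^{1/3}$. For $s\le t\le s'$ let $Z_t=(S_t-\mathbb ES_t)/h$. For large $T$ we have $\mathbb EZ_t=0$ and $\mathbb E(1-Z_t)^2\le2$.

Fix $A>1$ and define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(z)=-2A^2\Big(1-\cos\frac{1-z}A\Big).$$
Then $-\min\{(1-z)^2,4A^2\}\le\varphi'(z)\le0$, $\varphi''(z)=2A\sin\frac{1-z}A$ and $|\varphi'''|\le2$. Using $|\sin x-x|\le x^2/2$, we obtain
$$|\mathbb E\varphi(Z_t)|\le4A^2,\qquad\mathbb E\varphi'(Z_t)\ge-2,\qquad\mathbb E\varphi''(Z_t)\ge2-2/A.$$

For $s\le t<s'$, let $U=\mu-\mu_{\pi(t+1)}\ge0$ and $\bar U=\mathbb EU=B(t+1)-B(t)$. Let $W=h(Z_{t+1}-Z_t)$. Given the past and the chosen arm, $W$ has mean $\bar U-U\le\bar U$. Its conditional second moment differs from $\sigma^2$ by at most $C(U+\bar U)$, because $U$ is bounded, and is bounded away from zero whenever arm 1 is not played. Therefore
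$$\mathbb E[\varphi'(Z_t)W]\ge-2\bar U,\qquad\mathbb E[\varphi''(Z_t)W^2]\ge(2-2/A)\sigma^2-CA\bar U.$$
Since $\mathbb E|W|^3\le C$, Taylor's theorem gives
$$\mathbb E\varphi(Z_{t+1})-\mathbb E\varphi(Z_t)\ge\frac{(1-1/A)\sigma^2}{h^2}-\frac C{h^3}-\Big(\frac2h+\frac{CA}{h^2}\Big)\bar U.$$

Sum over $s\le t<s'$. The sum on the left is at most $8A^2$, while $h\to\infty$ and $(s'-s)/h^2\to\infty$. Letting $T\to\infty$ and then $A\to\infty$, we find
$$B(s')-B(s)\ge(1-o(1))\frac{\sigma^2(s'-s)}{2h}.$$
Summing over $i$ gives
$$\liminf_T\frac{B(T)}{T^{2/3}}\ge\frac{\sigma^2}{2\sqrt v}\cdot\frac1k\sum_{i=2}^k(i/k)^{-1/3}.$$
The Riemann sum tends to $3/2$ as $k\to\infty$, which proves (6).

For (7), recall that $J^*(T)=o(T^{2/3})$, and let $v_0=\limsup_TV(T)/T^{2/3}$. If $v_0=\infty$, the left side of (7) is infinite. The same is true by (6) if $v_0=0$. Otherwise (6) shows that it is at least $v_0+3\rho\sigma^2/(4\sqrt{v_0})$. The minimum of this expression is $\frac34(3\rho\sigma^2)^{2/3}$. ∎

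### 4.2. Risk-Averse Learning Algorithms

The second algorithm, MV-RT (round and track), is also deterministic. Epoch $j$ consists of the times $2^j\le t<2^{j+1}$, and $j(t)$ denotes the epoch of $t$. Fix an offset $u$. Let $\lfloor\cdot\rfloor_j$ denote rounding down to the nested grids
$$\Lambda_j=u+2^{-\lceil2j/5\rceil}\mathbb Z.$$
Put $\chi(z)=(z^2/(3\rho))^{1/3}$. For a candidate mean $x$ and variance $z$, define the target curve
$$y(t;x,z)=\sum_{s=1}^t\Big(\lfloor x\rfloor_{j(s)}-\chi\big(\lfloor z\rfloor_{j(s)}\big)s^{-1/3}\Big).$$

Epoch $j$ proceeds as follows.

1. Explore by playing each arm $j^2$ times. The arm with the largest sample mean in this block is the *leader*. The lowest-numbered other arm is the *brake*.
2. At each remaining odd time, play the leader. The sample mean and sample variance of these rewards are the estimates $\hat\mu_{j+1}$ and $\hat\sigma^2_{j+1}$ for the next epoch.
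3. At each remaining even time $t$, play the leader if $S_{t-1}<y(t-1;\hat\mu_j,\hat\sigma_j^2)$, and play the brake otherwise.

Finitely many initial epochs are too short for these steps. They are played arbitrarily and supply arbitrary fixed estimates.

**Theorem 4** *There is a Lebesgue-null set $\mathcal N'\subset\mathbb R$, depending only on $u$, with the following property. For every model with $\mu\notin\mathcal N'$ and $\sigma^2\notin\mathcal N'$, MV-RT has*
$$V(T)\sim\tfrac14(3\rho\sigma^2T)^{2/3},\qquad\rho B(T)\sim\tfrac12(3\rho\sigma^2T)^{2/3},\qquad R(T)\sim\tfrac34(3\rho\sigma^2T)^{2/3}.$$

*Proof.* Let $\mathcal N'$ consist of the $z$ with $\operatorname{dist}(z,\Lambda_j)\le2^{-9j/20}$ for infinitely many $j$. It is null by the Borel–Cantelli lemma, since $\sum_j2^{-j/20}<\infty$.

Put $y(t)=y(t;\mu,\sigma^2)$ and write $y(t)-y(t-1)=\mu-\epsilon_t$. The rounding errors are $O(t^{-2/5})$, so
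$$\epsilon_t\sim\chi(\sigma^2)\,t^{-1/3}. \tag{8}$$
Let $T_0=\lceil T^{1/4}\rceil$, and define
$$H_t=y(t)-S_t,\qquad\eta_t=\mu-\epsilon_t-X_1(t),\qquad Q=\max_{T_0\le s\le T}\sum_{s<t\le T}\eta_t.$$
We show that the deficit $H_T$ is close to $Q$, and then find the law of $Q$.

*Step 1: a likely event.* Let $b$ be the brake that is used when the leader is arm 1. Let $I_t$ indicate that $t$ is even and $H_{t-1}\le0$. Let $E$ be the event that the following hold.

(i) In every epoch meeting $(T_0,T]$, the leader is arm 1 and the target curve is $y(\cdot)$.

(ii) $|X_i(t)|\le\log T$ for all $i$ and all $t\le T$.

(iii) For all $T_0\le r<s\le T$, both of the sums
$$\sum_{r<t\le s}I_t\big(X_1(t)-X_b(t)\big),\qquad\sum_{r<t\le s}\Big(\eta_t+\mathbf 1_{\{t\text{ even}\}}\big(X_1(t)-X_b(t)\big)\Big)$$
are at least $-\log^2T$.

The leader of epoch $j$ is wrong with probability at most $Ce^{-cj^2}$. If the previous leader is right, the estimates for epoch $j$ use the variables $X_1(t)$ at a fixed set of at least $c2^j$ times. By the Hoeffding and Bernstein inequalities, both estimates are then within $2^{-9j/20}$ of the truth, except with probability $C\exp(-c2^{j/10})$. For large $j$, such estimates round correctly on $\Lambda_j$, and hence on all earlier grids. The epochs in (i) have $j\ge c\log T$, so (i) fails with probability $O(T^{-4})$.

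Condition (ii) fails with probability $O(T^{-4})$ by the sub-Gaussian bound. In the first sum of (iii), $I_t$ is predictable and the differences have positive mean, so an exponential supermartingale bound applies. The second sum has independent sub-Gaussian terms and mean at least $c(s-r)-C$. Each sum thus violates (iii) with probability at most $e^{-c\log^2T}$. A union bound gives $\mathbb P[E^c]=O(T^{-4})$.

*Step 2: comparison of $H_T$ with $Q$.* Put $h=T^{1/4}\log T$. On $E$ we have $|H_{T_0}|=O(h)$, and each increment of $H$ is $O(\log T)$. For $T_0<t\le T$,
$$H_t-H_{t-1}=\eta_t+I_t\big(X_1(t)-X_b(t)\big)+e_t. \tag{9}$$
Here $e_t$ vanishes outside the $O(\log^3T)$ exploration times, so $\sum_t|e_t|=O(\log^4T)$.

Let $s$ be the last time in $(T_0,T]$ with $I_s=1$, or $T_0$ if there is none. Then $H_s\le Ch$, and (9) gives $H_T\le Q+Ch$.

For the reverse bound, we first show that $H_s\ge-Ch$ for all $s\in[T_0,T]$. If $H_s\le0$, take the smallest $r\ge T_0$ such that $H_r,\dots,H_s$ are all nonpositive. Either $r=T_0$ or $H_{r-1}>0$, so $H_r\ge-Ch$. On $(r,s]$ we have $I_t=\mathbf 1_{\{t\text{ even}\}}$, and the second sum in (iii) gives $H_s\ge-Ch$.

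Now (9) and the first sum in (iii) give $H_T\ge\sum_{s<t\le T}\eta_t-Ch$ for every $s\in[T_0,T]$. Thus $|H_T-Q|\le Ch$ on $E$. Both variables have fourth moments $O(T^4)$, so
$$\|H_T-Q\|_2=O(h)=o(T^{1/3}). \tag{10}$$

*Step 3: the law of $Q$.* Write $\epsilon=\epsilon_T$. Reversing time gives
$$Q=\max_{0\le n\le T-T_0}\Big(Y_n-\sum_{i=0}^{n-1}\epsilon_{T-i}\Big),$$
where $Y_n$ is a centred random walk with step variance $\sigma^2$. By (8), for large $T$ we have $\epsilon_t\ge\epsilon/2$ throughout $[T_0,T]$. So (2) gives $\mathbb P[\epsilon Q\ge x]\le e^{-x/\zeta}$, and the variables $(\epsilon Q)^2$ are uniformly integrable.

Fix $L>0$. If a term with $n\ge L/\epsilon^2$ is positive, then $\sup_n(Y_n-n\epsilon/4)\ge L/(4\epsilon)$. By (2) this has probability at most $e^{-L/(8\zeta)}$. For $i\le L/\epsilon^2=o(T)$, we have $\epsilon_{T-i}/\epsilon\to1$ uniformly. Apply Donsker's theorem on this range and then let $L\to\infty$. It follows that $\epsilon Q$ converges in law to $\sup_{x\ge0}(\sigma\mathcal W_x-x)$, where $\mathcal W$ is standard Brownian motion. This limit is exponential with mean $\sigma^2/2$.

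By uniform integrability and (10),
$$V(T)=\operatorname{Var}(H_T)\sim\frac{\sigma^4}{4\epsilon_T^2},\qquad B(T)=\sum_{t\le T}\epsilon_t+\mathbb EH_T\sim\frac32\chi(\sigma^2)T^{2/3}.$$
Substituting $\chi(\sigma^2)=(\sigma^4/(3\rho))^{1/3}$ and using Lemma 2 completes the proof. ∎

## 5. AN EXAMPLE

The simulations of [2] use four Gaussian arms with means $0.1,0.15,0.2,0.25$ and variances $1,1.5,2,2.5$. Take $\rho=1$ and offset $u=1/3$. Both $\mu=0.25$ and $\sigma^2=2.5$ eventually lie one third of a spacing from $\Lambda_j$, so Theorem 4 applies. The table gives the resulting asymptotic values, with rounded constants. They are computed from the theorems and are not simulation results.

| Policy | Knows the model | Knows $T$ | $\xi(S_T)$ |
|---|---|---|---|
| Best single arm | yes | no | $0.9\,T$ |
| Optimal policy | yes | yes | $-0.25\,T+(1.58+o(1))\sqrt{T\log T}$ |
| MV-RT | no | no | $-0.25\,T+(2.87+o(1))\,T^{2/3}$ |

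The best single arm is the one with the smallest variance. The other two policies spend almost all of their time on the arm with the largest variance, yet the variance of their total reward is $o(T)$.
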